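\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{definition}[1][Definition.]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{On 2-list-colouring locally planar graphs without monochromatic triangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that for every surface there is a number $w$ such that every simple graph embedded in it with edge-width at least $w$ can be coloured from arbitrary lists of size two with no monochromatic triangle. This extends a theorem of Thomassen from planar to locally planar graphs. We also determine exactly when a signed version of the Triangle-Free Cut problem has a solution in such graphs. The only obstacle is a triangulation of the surface with even degrees, an even number of negative edges on each face, and an odd number of negative edges in total. The proof gives no explicit value of $w$.
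\end{abstract}

\section{Introduction}

A triangle-free cut of a graph is a colouring of its vertices with two colours in which no triangle is monochromatic. Every $4$-colourable graph has one, while Jain \cite{Jain} proved that deciding whether a $5$-colourable graph has one is NP-Complete. He obtained the same threshold for Monotone NAE-3SAT.

Planar graphs lie on the easy side of this threshold. Locally planar graphs, which are embedded in a fixed surface with all non-contractible cycles sufficiently long, are $5$-colourable \cite{T93} but need not be $4$-colourable \cite{Fisk}. So proper colourings do not tell us whether they have triangle-free cuts.

K\"undgen and Ramamurthi \cite{KR} proposed two extensions of the planar case, in terms of monochromatic faces. The first gives each vertex its own list of two colours. Thomassen \cite{T08} settled it by showing that planar graphs can be coloured from such lists with no monochromatic triangle. The second keeps two fixed colours and asks whether local planarity is enough. Published results on this question include even triangulations of the torus \cite{KT,NNO} and triangulations of the projective plane \cite{Noguchi}. We make both extensions at once.

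\begin{thm}\label{list}
For every surface $\Sigma$ there is a number $w(\Sigma)$ with the following property. Let $G$ be a simple graph embedded in $\Sigma$ with edge-width at least $w(\Sigma)$, and give each vertex a list of two colours. Then $G$ can be coloured from these lists with no monochromatic triangle.
\end{thm}

This is related to \cite{T08} as the $5$-choosability of locally planar graphs \cite{DKM} is related to that of planar graphs. We know of no earlier result of this kind for lists on a surface other than the sphere.

We work with a signed version of the problem, which corresponds to allowing negated literals in NAE-3SAT. Here the answer can be negative however large the edge-width is, and Theorem~\ref{signed} says exactly when.

Locally, solutions are perfect matchings of an auxiliary graph. The difficulty is to find one with the correct parity along every closed curve. We first round a fractional solution along a system of curves, until only boundedly many edges on them are undecided. We then correct the parities one by one, using Lov\'asz's description of the matching lattice \cite{Lovasz}.

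\section{Preliminaries}

Surfaces are closed and connected, and carry a fixed Riemannian metric. Homology is taken modulo $2$. We write $\delta(X)$ for the set of edges with exactly one end in $X$, and $\sd$ for symmetric difference.

\subsection{Embedded graphs}

The \emph{edge-width} of an embedded graph is the length of a shortest non-contractible cycle, and is infinite if there is none. A \emph{triangulation} is a loopless embedded graph whose faces are discs bounded by three edges. We identify its edges with those of its cubic dual.

\begin{lem}\label{extend}
A simple embedded graph of edge-width at least $w$ is a subgraph of a simple triangulation of edge-width at least $w$.
\end{lem}

\begin{proof}
The construction is standard. Extend the graph to any simple triangulation and subdivide each new edge $w$ times. In a face bounded by $v^0_1\ldots v^0_m$, draw concentric cycles $v^j_1\ldots v^j_m$ for $1\le j\le w$. Join $v^{j-1}_i$ to $v^j_i$ and $v^j_{i+1}$, and join the last cycle to a central vertex. A non-contractible cycle of length less than $w$ would avoid the central vertices. The map $v^j_i\mapsto v^0_i$ would take it to a non-contractible closed walk of length less than $w$ in the subdivided graph, which has none.
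\end{proof}

\begin{lem}\label{fine}
Let $\Sigma$ be a surface other than the sphere and let $\theta>0$. Every triangulation of $\Sigma$ of sufficiently large edge-width can be moved by a homeomorphism so that all its faces have diameter at most $\theta$.
\end{lem}

\begin{proof}
Robertson and Seymour \cite{RS} proved that any fixed graph embedded in $\Sigma$ is a surface minor of every graph embedded in $\Sigma$ with large enough face-width. Apply this to a cubic graph with faces of diameter at most $\theta/2$. The face-width of the dual of a triangulation equals the edge-width of the triangulation. So, after a homeomorphism, the dual contains a subdivision of our cubic graph. Each face of the triangulation is covered by three dual faces with a common point.
\end{proof}

In a simple triangulation of edge-width at least $4$ of a surface other than the sphere, each triangle bounds a unique disc. These discs are nested or have disjoint interiors. Deleting everything inside them leaves a triangulation in which every triangle bounds a face. We call it the \emph{core}.

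\subsection{Signed Triangle-Free Cut}

\begin{definition}
A \emph{signed graph} is a simple graph whose edges are labelled positive or negative. Given a colouring of the vertices with $0$ and $1$, a \emph{conflict} is a positive edge whose ends have the same colour, or a negative edge whose ends have different colours. The colouring is a {\bf triangle-free cut} if no triangle consists of three conflicts.
\end{definition}

With all edges positive this is the notion of \cite{Jain}, except that we allow a colour to be unused.

\begin{definition}
An {\bf obstruction} is a signed triangulation of $\Sigma$ in which all degrees are even, every face has an even number of negative edges, and the total number of negative edges is odd.
\end{definition}

Obstructions of arbitrarily large edge-width exist. For example, the barycentric subdivision of a triangulated non-orientable surface has even degrees and a non-bipartite dual, and we may make the edges of one odd dual cycle negative.

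\subsection{Weighted triangulations}

Give each edge $e$ of a triangulation a weight $y(e)\in\{0,\ldots,6\}$. We think of $y(e)/6$ as the probability that $e$ is cut. For a cycle or path $C$ and a set $A$ of its edges, define the \emph{cost}
\[
s(C,A)=\sum_{e\in C\setminus A}y(e)+\sum_{e\in A}(6-y(e)).
\]

\begin{definition}
A {\bf weighted triangulation} is one in which the weights on each face have an even sum, and $s(C,A)\ge6$ for every cycle $C$ and every $A\subseteq C$ of odd size. If equality holds, the pair $(C,A)$ and the cycle $C$ are \emph{tight}. A face whose boundary is not tight is \emph{loose}.
\end{definition}

These are the cycle inequalities for the cut polytope \cite{BM}. We note three consequences of the definition.
\begin{enumerate}
\item[(W1)] A closed walk with an odd number of its steps placed in $A$ costs at least $6$. Indeed, it splits into cycles and edges traversed back and forth. Also, parallel edges have equal weights.
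\item[(W2)] If $C$ bounds a disc, then $s(C,A)$ is even.
\item[(W3)] A chord splits $(C,A)$, with $|A|$ odd, into pairs $(C_1,A_1)$ and $(C_2,A_2)$, with $|A_1|$ and $|A_2|$ odd and the chord in exactly one $A_i$. Their costs add up to $s(C,A)+6$. So it is enough to check the inequalities on chordless cycles, and a chord of a tight cycle gives two tight cycles.
\end{enumerate}

\begin{definition}
A {\bf solution} is a set $J$ of edges which meets each face in an even number of edges, and satisfies $|(J\cap C)\sd A|=1$ whenever $C$ bounds a face and $(C,A)$ is tight.
\end{definition}

The parity of the number of steps of a closed walk that lie in $J$ depends only on the homology class of the walk. We call this function on homology the \emph{class} of $J$. It is zero exactly when $J$ is a cut $\delta(X)$.

\begin{lem}\label{random}
Every weighted triangulation has a random solution $J$ with $\Pr(e\in J)=y(e)/6$ for all $e$. It satisfies $|(J\cap C)\sd A|=1$ for every tight pair with $C$ bounding a disc. If $C$ is a triangle bounding a disc and $|A|$ is odd, then
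\[
\Pr(J\cap C=C\setminus A)=(s(C,A)-6)/12 .
\]
\end{lem}

\begin{proof}
By a theorem of Edmonds and Johnson \cite{EJ} (see \cite[Chapter 29]{Schrijver}), the convex hull of the subgraphs with all degrees even is described by $0\le x\le1$ and
\[
\sum_{e\in D\setminus A}x_e+\sum_{e\in A}(1-x_e)\ge1
\]
for all cuts $D$ and odd sets $A\subseteq D$. Apply this to the dual. A cut of the dual is an edge-disjoint union of cycles of the triangulation, one of which meets $A$ oddly. Hence $y/6$ is the mean of a random set $J$ meeting all faces evenly. If $C$ bounds a disc, $|(J\cap C)\sd A|$ is always odd and has mean $s(C,A)/6$. All the statements follow.
\end{proof}

So the patterns that a solution may have on a face are exactly those of positive probability. In particular, every solution omits the edges of weight $0$ and contains those of weight $6$. A face with weights in $\{1,\ldots,5\}$ allows at least three of its four even patterns, and so is tight for at most one $A$.

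The \emph{standard weights} of a signed triangulation are $4$ on positive edges and $2$ on negative edges. Every edge then costs at least $2$, so this is a weighted triangulation. The tight cycles are the triangles with an even number of negative edges, with $A$ the set of their positive edges. Thus a cut is a solution exactly when no face has three conflicts.

Suppose that all faces are tight for the standard weights, and let $E^+$ and $E^-$ be the sets of positive and negative edges. For a solution $J$, the set $J\sd E^+$ has one edge on each face. It therefore has $|E|/3$ edges, and
\begin{equation}\label{parity}
|J|\equiv|E^-|\pmod 2 .
\end{equation}

\subsection{Solutions as perfect matchings}

From here to the end of Section~\ref{sec:parity}, $\Sigma$ is not the sphere.

\begin{definition}
A weighted triangulation is {\bf clean} if it is simple, its weights lie in $\{1,\ldots,5\}$, and every chordless tight cycle bounds a face.
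\end{definition}

By (W3) and induction, every tight cycle of a clean triangulation bounds a disc which has no vertex inside and consists of tight faces. A core with standard weights is clean.

Let $G$ be clean. For each face $a$ fix an odd set $A_a$ of its edges, choosing the tight one if there is one. We build an embedded graph $N$ from the dual of $G$ as follows.
\begin{enumerate}
\item Subdivide the edge between faces $a$ and $b$ if it lies in exactly one of $A_a$ and $A_b$.
\item Replace the vertex of each loose face by a triangle, with one outgoing edge at each corner.
\end{enumerate}
Solutions of $G$ correspond bijectively to perfect matchings of $N$: the edge leaving the vertex or triangle of $a$ towards $e$ is used exactly when $e\in J\sd A_a$. Let $\mu(e)$ be the probability that the random solution of Lemma~\ref{random} uses the edge $e$ of $N$, and extend $\mu$ additively to sets. By that lemma, each $\mu(e)$ is a positive multiple of $1/6$.

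Put $\epsilon(a,e)=-1$ if $e\in A_a$, and $\epsilon(a,e)=1$ otherwise. A passage through a tight face $a$ from the edge $e$ to the edge $e'$ has \emph{sign} $-\epsilon(a,e)\epsilon(a,e')$. The sign of a curve through tight faces is the product of the signs of its passages. For a closed curve it is $+1$ exactly when the corresponding closed walk in $N$ has even length.

A vertex of $G$ is \emph{odd} if all faces at it are tight and a small circle around it has sign $-1$. Let $T(G)\subseteq\Sigma$ be the union of the odd vertices and the closed loose faces. Each odd vertex and each loose face gives a face of $N$ of odd length. For a closed curve $\beta$ avoiding $T(G)$, let $\chi_G(\beta)\in\mathbb Z_2$ be the parity of the length of the corresponding walk in $N$. This is additive, and invariant under homotopy in $\Sigma\setminus T(G)$.

With standard weights, no edge between two tight faces is subdivided. In that case $\chi_G(\beta)$ counts the edges crossed by $\beta$, and a vertex surrounded by tight faces is odd exactly when its degree is odd.

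\begin{lem}\label{tree}
Let $X\subseteq V(N)$ have odd size and satisfy $\mu(\delta(X))=1$. Then $X$ or its complement induces a tree. Moreover, $z(\delta(X))=0$ for every vector $z$ on $E(N)$ whose sum at each vertex is zero.
\end{lem}

\begin{proof}
The random matching always has exactly one edge in $\delta(X)$. To an edge $e$ of $G$ associate a chain of \emph{links}. The links are the one or two edges of $N$ replacing $e$ and, at each end that lies in a loose face, the pair of triangle edges at that end. Along the chain, the links are alternately used exactly when $e\in J$ and exactly when $e\notin J$.

The cut $\delta(X)$ is a disjoint union of links. It cannot contain two links of the same type from one chain. If it contains two of opposite types from one chain, it contains nothing else, and one side is a subpath of that chain.

Otherwise it has at most one link in each chain. Assign each face of $G$ to the side containing most of its vertices in $N$. The chains that are cut then form a cut $C$ of the dual of $G$, and their types give an odd set $A$ with cost $s(C,A)=6$. Some cycle of $G$ in $C$ meets $A$ oddly, and all edges have positive cost, so $C$ is a single tight cycle. The faces inside it are tight and form a tree in the dual. One side of $\delta(X)$ is this tree, with some edges subdivided and some pendant paths attached.

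Let $X_1$ and $X_2$ be the colour classes of the tree, with $|X_1|>|X_2|$. The one matching edge leaving the tree must leave from $X_1$. Every edge has positive probability, so all of $\delta(X)$ leaves from $X_1$. Thus $z(\delta(X))$ is the total of the vertex sums over $X_1$ minus the total over $X_2$.
\end{proof}

We use three results on matchings. All are treated in \cite{Schrijver}.
\begin{enumerate}
\item[(M1)] (Tutte, Gallai, Edmonds.) A graph of even order with no perfect matching has a vertex set $S_0$ whose deletion leaves at least $|S_0|+2$ components of odd order, all factor-critical. Each of these is a single vertex or contains an odd cycle.
\item[(M2)] (Edmonds.) The convex hull of the perfect matchings consists of the vectors $x\ge0$ with sum $1$ at each vertex and $x(\delta(X))\ge1$ for all $X$ of odd size.
\item[(M3)] (Lov\'asz \cite{Lovasz}.) Consider a connected graph in which every edge lies in a perfect matching. A \emph{tight cut} is a cut met exactly once by every perfect matching; its two sides induce connected subgraphs. Each piece of a tight cut decomposition arises by partitioning the vertices into sides of tight cuts and contracting the classes. Let $z$ be an integer vector in the real span of the perfect matchings. If $z$ vanishes on every piece which is the Petersen graph up to parallel edges, then $z$ is an integer combination of perfect matchings.
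\end{enumerate}

\section{Shrinking a connected set}\label{sec:shrink}

We show that a connected set of any size can be shrunk to bounded radius, provided that it lies well inside a disc. No bound on the degrees is needed.

\begin{lem}\label{shrink}
Let $G$ be clean and let $\Delta$ be a closed disc bounded by a cycle of $G$. Let $Q$ be a connected set of vertices in $\Delta$, each at least $10$ edges away from $\partial\Delta$. Then the interior of $\Delta$ can be changed to give a clean triangulation $G'$ with the following properties.
\begin{enumerate}
\item[(i)] Every solution of $G'$ agrees, outside the interior of $\Delta$, with a solution of $G$. In particular, the two have the same class.
\item[(ii)] There is a vertex $f$ such that every vertex of $\partial\Delta$ joined to $Q$ in $G$ by a path of $m$ edges in $\Delta$ is joined to $f$ in $G'$ by a path of at most $m+2$ edges in $\Delta$.
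\item[(iii)] If $\Delta\cap T(G)=\emptyset$, then $T(G')=T(G)$ and $\chi_{G'}=\chi_G$.
\end{enumerate}
\end{lem}

\begin{proof}
Give each edge the \emph{length} $\min(y(e),6-y(e))$, and let $d$ be the resulting distance. Choose $f\in Q$, and let $B$ consist of $f$ and its neighbours. Put $\varphi(v)=d(v,B)$. We change $G$, $Q$ and $f$ step by step. Throughout, $Q$ is connected, contains $f$, and satisfies
\begin{equation}\label{inv}
d(q,\partial\Delta)\ge4+\min(\varphi(q),6)\qquad\text{for all }q\in Q .
\end{equation}
This holds at the start. We stop when every vertex of $Q$ is within two edges of $f$.

\medskip
\noindent\emph{Shifting the weights.}
If we have not stopped, some $w\in Q$ is exactly three edges from $f$, and so $\varphi(w)\le6$. A path of minimum length from $B$ to $w$ ends with vertices $v,u,w$, where $u\notin B$. The vertex $u$ satisfies (\ref{inv}) because $w$ does, and we add it to $Q$.

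If $w$ is not odd, let $S=\{w\}$ and $e_0=uw$. If $w$ is odd and $u$ is not, let $S=\{u\}$ and $e_0=vu$. If both are odd, let $S=\{u,w\}$ and $e_0=vu$.

We choose $\eta:\delta(S)\to\{1,-1\}$ so that, whenever $e,e'\in\delta(S)$ lie on a tight face, $\eta(e)\eta(e')$ is the sign of the passage between them. These conditions form a cycle around $S$. They can be met if some face at $S$ is loose, or if the curve around $S$ has sign $+1$. This covers the case $|S|=1$.

For $S=\{u,w\}$, compare the curve around $S$ with the two circles around $u$ and $w$. In each of the two faces at $uw$, its passage has the opposite sign to the product of theirs. All other passages are the same. Its sign is therefore $(-1)^4=1$.

Add $\eta$ to the weights on $\delta(S)$, negating $\eta$ first if necessary so that the length of $e_0$ drops by one. Tight faces stay tight for the same sets $A$, so every new solution is an old solution. The weights on each face still have an even sum.

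A chordless cycle has at most two edges in $\delta(S)$, so its costs drop by at most $2$. If it meets $S$ and had a cost of at most $7$, it lies within distance $3$ of $S$, and hence inside $\Delta$. By (W2) it was tight. It therefore bounds a face, and this cost has not changed. By (W3), we still have a weighted triangulation.

Write $d'$ and $\varphi'$ for the new distances. The chosen path shows that $\varphi'(s)\le\varphi(s)-1$ for $s\in S$. After its last vertex in $S$, the length of any path changes by at most one. Hence $\varphi'\le\varphi$ everywhere.

Now consider a path from $q\in Q$ to $\partial\Delta$. If it avoids $S$, its length is unchanged. If its last vertex in $S$ is $s$, its new length is at least
\[
d'(q,s)+d(s,\partial\Delta)-1\ \ge\ d'(q,s)+4+\varphi'(s)\ \ge\ 4+\varphi'(q).
\]
So (\ref{inv}) is preserved.

\medskip
\noindent\emph{Making the triangulation clean again.}
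We repeat the first applicable operation below until none applies.
\begin{enumerate}
\item If two edges are parallel, delete everything inside the cycle $C$ that they form, and merge them.
\item If an edge has weight $0$, contract it and merge the two pairs of edges that now bound faces of length two. If it has weight $6$, first \emph{switch} at an end $q\in Q$, replacing $y$ by $6-y$ on $\delta(q)$.
\item If a chordless tight cycle $(C,A)$ does not bound a face, delete everything inside it. Choose $q_0\in C\cap Q$ and join it by chords to all vertices of $C$ not adjacent to it. The weight of a chord is the cost of that arc of $C$ between its ends which meets $A$ evenly.
\end{enumerate}
In operations 1 and 3 we regard the deleted vertices as merged into a vertex $q_0\in C\cap Q$. We take $q_0=f$ whenever $f\in C$. After each operation, $Q$ and $f$ are replaced by their images.

Nothing has changed among the surviving vertices outside $Q$, and the original triangulation was clean. So the edge or cycle concerned does meet $Q$. Such a cycle has length at most $6$, and by (\ref{inv}) it lies in the interior of $\Delta$. This makes the operations well defined. Each of them reduces the number of vertices, and sends adjacent vertices to adjacent or equal vertices.

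Switching only permutes the inequalities of each cycle, preserves lengths, and replaces each solution $J$ by $J\sd\delta(q)$. Contracting an edge of weight $0$ preserves the inequalities and all distances. A solution lifts by omitting that edge and treating both edges of each merged pair alike. The resulting patterns on the two restored faces have positive probability.

In operation 3 the two arcs between the ends of a chord have costs $t$ and $6-t$, with $1\le t\le5$. Whether or not the chord is placed in an odd set, it can be replaced by an arc of the same cost and parity. So the inequalities follow from (W1). The new faces are tight, and adding their conditions as in (W3) shows that a new solution has exactly one edge in $(J\cap C)\sd A$. For the random solution of the old triangulation, this same edge is the one with positive probability. Copying such an outcome inside $C$ lifts the solution. The same argument lifts solutions in operation 1.

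Operations 1 and 3 preserve distances between surviving vertices. A new chord is at least as long as one of its arcs. Conversely, take a path between two vertices of $C$, and place its edges of weight above $3$ in $A$, so that its cost is its length. Together with one of the two arcs it forms a closed walk covered by (W1). Its length is therefore at least the cost of the other arc, which is at least the length of that arc.

Finally, $\varphi$ does not increase at a surviving vertex. Indeed, if a vertex of $B$ is deleted, then $f$ lies on or inside $C$, and afterwards all of $C$ belongs to $B$. So the three operations preserve (\ref{inv}).

\medskip
\noindent\emph{Termination.}
Each round either reduces the number of vertices, or keeps the graph and reduces $\sum_v\varphi(v)$. So the process stops, and (i) and (ii) follow.

\medskip
\noindent\emph{Proof of (iii).}
Call $h:V(\Delta)\to\mathbb Z_{12}$ a \emph{height function} if $y(ab)$ is the circular distance between $h(a)$ and $h(b)$ for every edge $ab$ of $\Delta$. A face with weights in $\{1,\ldots,5\}$ is tight exactly when they add up to $12$ or one is the sum of the others. This is the condition for the face to have a height function. The heights of two of its vertices then determine the third.

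Put $\sigma(a,b)=1$ if $h(b)-h(a)\in\{1,\ldots,5\}$, and $\sigma(a,b)=-1$ otherwise. Moving $h(a)$ slightly on the circle keeps a face $abc$ tight. So the passage from $ab$ to $ac$ has sign $\sigma(a,b)\sigma(a,c)$. This has two consequences.

First, heights can be continued consistently around a vertex surrounded by tight faces exactly when it is not odd. Hence $\Delta$ has a height function exactly when all its faces are tight and no interior vertex is odd.

Second, the sign of a curve crossing $\Delta$ telescopes to $\sigma(a,b)\sigma(a',b')$, where $ab$ and $a'b'$ are its first and last edges, read from left to right. It depends only on the heights on $\partial\Delta$.

It is therefore enough to show that each step preserves a height function with the same boundary values. Since no interior vertex is odd, a shift has $S=\{w\}$, and it amounts to changing $h(w)$ by one. A switch adds $6$ to $h(q)$. Operations 1 and 2 keep the heights. For a new chord $ab$ of weight $t$, the even arc shows that $h(b)$ is within $t$ of $h(a)$, and the odd arc shows that it is within $6-t$ of $h(a)+6$. So the circular distance is exactly $t$.
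\end{proof}

\section{Correcting one parity}\label{sec:parity}

Next we show that the parity of a solution along one curve can be corrected while a bounded set of distant edges is held fixed.

\begin{lem}\label{flex}
Let $U\subseteq\Sigma$ be open and connected, $\beta$ a closed curve in $U$, and $P$ a finite subset of $U$. Let $\ell\ge0$ be an integer and put $\lambda=200(\ell+7)$. There is a $\theta>0$ with the following property.

Let $G$ be clean. Suppose that its faces meeting $U$ have diameter at most $\theta$, and that every point of $P$ is within $\theta$ of $T(G)$. Let $F$ be a set of at most $\ell$ edges disjoint from $U$, and assume one of the following:
\begin{enumerate}
\item[(a)] $|P|>\lambda$;
\item[(b)] $T(G)\cap U=\emptyset$ and $\chi_G(\beta)=0$;
\item[(c)] $P\ne\emptyset$ and $F=\emptyset$.
\end{enumerate}
Let $c$ be a closed walk of $G$ whose intersection number with $\beta$ is odd. Then every solution agrees on $F$ with a solution that contains an even number of the steps of $c$.
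\end{lem}

\begin{proof}
Choose a compact path-connected set $Z\subseteq U$ containing $\beta$ and $P$, and an $r>0$ such that $U$ contains the $3r$-neighbourhood of $Z$. We take $\lambda\theta$ very small compared with $r$, with the injectivity radius of $\Sigma$, and with the distances between points of $P$. Below, \emph{small} means of diameter $O(\lambda\theta)$. Faces of $N$ near $Z$ have diameter at most $2\theta$.

For each edge $e$ of $G$ choose one of the one or two edges of $N$ replacing it, and call it $\hat e$. In this way we regard $F$ as a set of edges of $N$. Let $M$ be the perfect matching of the given solution. Call a perfect matching \emph{admissible} if it agrees with $M$ on $F$. We also regard sets of edges of $N$ as subgraphs of the dual $N^*$.

The first claim is a counting argument of the kind used in matching extension, for example in \cite{AP}.

\medskip
\noindent{\bf Claim 1.} \emph{Let $F'$ be a connected subgraph of $N^*$ with at most seven edges, coming within $r/2$ of $Z$. Every perfect matching $M'$ agrees on $F'$ with an admissible one.}

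\medskip
This is trivial under (c), so assume (a) or (b), and suppose that the claim fails. Put $F^+=F\cup F'$ and $n=|F^+|\le\ell+7$. Let $R$ be the set of vertices covered by the matching $(M\cap F)\cup(M'\cap F')$. Then $N-F^+-R$ has no perfect matching. Apply (M1) to obtain $S_0$ and odd components $K_1,\ldots,K_t$, with
\begin{equation}\label{tutte}
t\ge|S_0|+2 .
\end{equation}
Put $S=S_0\cup R$, and let $D_1$ be the set of edges with an end in $S$ and no end in any $K_i$. An edge leaving $K_i$ either ends in $S$ or lies in $F^+$. Therefore
\[
\mu(D_1)+\sum_i\bigl(\mu(\delta(K_i))-1\bigr)\le|S|-t+2n\le4n ,
\]
and all terms on the left are non-negative.

Let $D$ consist of $D_1$, all edges incident with an end of an edge of $F^+$, and the cuts $\delta(K_i)$ with $|K_i|>1$. If $\mu(\delta(K_i))>1$, then
\[
|\delta(K_i)|\le6\mu(\delta(K_i))\le42\bigl(\mu(\delta(K_i))-1\bigr).
\]
If $\mu(\delta(K_i))=1$ and $|K_i|>1$, then $K_i$ contains a cycle, so by Lemma~\ref{tree} its complement is a tree. This happens for at most one $i$. Hence $|D|\le168n+5n+6\le\lambda$.

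By the choice of $D$, each component of $N-D$ is of one of two kinds. Either it lies in one component of $N-F^+-S$, or it is bipartite, with one side in $S$ and the other side made up of single-vertex components $K_i$.

Each component of $D$ in $N^*$ that comes within $2r$ of $Z$ lies in a small disc. Its \emph{hull} is the component together with everything that it encloses in this disc. Hulls are nested or disjoint. All vertices of $N$ within $r$ of $Z$ and outside the hulls lie in a single component $Y$ of $N-D$. To see this, join two of them by a curve within $r$ of $Z$, and divert it around the maximal hulls that it meets.

Let $X$ be the set of vertices of $N$ in the maximal hull containing $F'$. Both ends of every edge of $F'$ lie in $X$, no edge of $F$ has an end in $X$, and every edge leaving $X$ ends in $Y$. Moreover, $M'$ matches the vertices of $R\cap X$ among themselves, and $M$ does the same for $R\setminus X$. So an edge of $M'$ leaving a component $K_i\subseteq X$ ends in $S$, and so does an edge of $M$ leaving a component $K_i$ disjoint from $X$.

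Suppose first that $Y$ lies in one component of $N-F^+-S$. Every other $K_i$ lies inside $X$ or outside $X\cup Y$. The matching $M'$ joins those inside to distinct vertices of $S_0\cap X$. The matching $M$ joins those outside to distinct vertices of $S_0\setminus X$. Thus $t\le|S_0|+1$, contradicting (\ref{tutte}).

So $Y$ is of the bipartite kind. Under (a), there is an odd face of $N$ near each point of $P$. Each hull meets at most one of these faces, so one of them avoids all hulls. Its boundary lies in $Y$, a contradiction.

Under (b), $N$ is bipartite in a small disc containing $X$ and a closed walk of $Y$ that surrounds the hull and visits all neighbours of $X$. Colour this part black and white, so that on the walk the white vertices are those of $S$. Each $K_i$ is contained in $X$ or disjoint from it. Let $t_X$ be the number contained in $X$.

Let $a$ and $b$ count the edges of $M\cap\delta(X)$ whose outer ends are white and black respectively. Define $a'$ and $b'$ in the same way for $M'$. Both $a-b$ and $a'-b'$ equal the excess of black over white vertices in $X$. Counting edges of $M'$ that leave the components in $X$ or enter $X$ from a black vertex gives
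\[
t_X+b'\le|S_0\cap X|+a'.
\]
Counting edges of $M$ that leave the other components or enter $X$ from a white vertex gives
\[
t-t_X+a\le|S_0\setminus X|+b.
\]
Adding these yields $t\le|S_0|$, again contradicting (\ref{tutte}). This proves Claim 1.

\medskip
In particular, every edge within $r/2$ of $Z$ lies in an admissible matching.

\medskip
\noindent{\bf Claim 2.} \emph{Suppose that every admissible matching meets a cut $\delta(X)$ exactly once, and that the cut has an edge $e$ within $r/4$ of $Z$. Then there is a set $X'$ of odd size, in a small disc containing $e$, such that $\mu(\delta(X'))=1$ and the edges of $\delta(X)$ in admissible matchings are exactly those of $\delta(X')$.}

\medskip
Let $D'$ be the component of $\delta(X)$ in $N^*$ that contains $e$. If it had seven or more edges, a connected set of seven of them containing $e$ would have $\mu$-weight above $1$. Some perfect matching would use two of these, and by Claim 1 so would an admissible one. Hence $|D'|\le6$.

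Now $D'$ has even degrees in $N^*$ and lies in a small disc, so $D'=\delta(X')$ for a set $X'$ in that disc. By Claim 1, every perfect matching has at most one edge in $D'$, and some perfect matching has one. So $|X'|$ is odd, and every perfect matching has exactly one. Claim 2 follows.

\medskip
Take a closed walk $W$ in $N$ that follows $\beta$ closely. Under (b) its length is even. Under (a) or (c), if its length is odd, add a detour along $Z$ to an odd face near $P$, around that face, and back the same way. This does not change its homology class. Give the steps of $W$ the values $1$ and $-1$ alternately, and let $z(e)$ be the total on the edge $e$. Then $z$ has sum zero at every vertex, and $\sum_{e\in c}z(\hat e)$ is odd.

Consider the union of the admissible matchings. Its perfect matchings are exactly the admissible ones. Let $N_1$ be its component containing $W$. We check the hypotheses of (M3) for $z$ and $N_1$.

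Let $x$ be the average of the admissible matchings. It is positive on $W$. If $|X|$ is odd and $x(\delta(X))=1$, then $z(\delta(X))=0$, either because the cut misses $W$ or by Claim 2 and Lemma~\ref{tree}. By (M2), $x+\tau z$ is a convex combination of admissible matchings for all sufficiently small $\tau>0$. So $z$ lies in the real span of the perfect matchings of $N_1$.

Suppose that an edge of $W$ belongs to a Petersen piece of $N_1$, with classes $X_1,\ldots,X_{10}$. Apply Claim 2 to a class at this edge, then to its neighbours, and then to theirs. It shows that each $X_i$ or its complement in $N_1$ lies in one common small disc. The walk $W$ is non-contractible, so some vertex of $N_1$ lies outside this disc. The nine classes not containing that vertex lie inside the disc. This is impossible, because the classes are connected and the Petersen graph with one vertex deleted is not planar.

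By (M3), $z$ is an integer combination of perfect matchings of $N_1$. The coefficients add up to zero, since $z$ has sum zero at each vertex. As $\sum_{e\in c}z(\hat e)$ is odd, two of these matchings have different parities on the edges $\hat e$ with $e\in c$, counted with multiplicity. Extend both by $M$ outside $N_1$. One of the two resulting solutions is the one required.
\end{proof}

\section{Existence of signed triangle-free cuts}

We can now characterise the locally planar signed graphs that have a triangle-free cut.

\begin{thm}\label{signed}
For every surface $\Sigma$ there is a number $w(\Sigma)$ such that a signed graph embedded in $\Sigma$ with edge-width at least $w(\Sigma)$ has a triangle-free cut if and only if no subgraph of it is an obstruction.
\end{thm}

The main step is the following.

\begin{prop}\label{core}
Let $\Sigma$ be a surface other than the sphere. Every signed triangulation of $\Sigma$ of sufficiently large edge-width whose core is not an obstruction has a triangle-free cut.
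\end{prop}

\begin{proof}
Use the standard weights. It is enough to find a solution of the core which is a cut. Indeed, by Lemma~\ref{random}, its pattern on a face of the core has positive probability for the random solution of the whole triangulation. Copy such an outcome inside each face of the core. The result is a cut with exactly one conflict on every tight triangle. The other triangles have an even number of conflicts.

Suppose then that $G_1,G_2,\ldots$ are cores with edge-width tending to infinity, that none is an obstruction, and that none has a solution which is a cut. By Lemma~\ref{fine} we may assume that the largest diameter of a face of $G_n$ tends to zero. Passing to a subsequence, either the compact sets $T(G_n)$ are all empty, or they converge in the Hausdorff metric to a non-empty compact set $T$. In the first case put $T=\emptyset$.

\medskip
\noindent\emph{Choosing the curves.}
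Let $g$ be the Euler genus of $\Sigma$. We choose simple loops $\gamma_1,\ldots,\gamma_g$ which meet only at a common base point and cut $\Sigma$ into a disc. We also choose closed curves $\beta_j$, where $\beta_j$ crosses $\gamma_j$ once and misses the other loops, and a closed disc $\Omega$ which misses all the loops. There are two cases.

If $T$ is infinite, let $\Omega$ have an accumulation point of $T$ in its interior, and let every $\beta_j$ pass through that point.

If $T$ is finite, let $\Omega$ have $T$ in its interior, and let every $\beta_j$ avoid $\Omega$. For large $n$ we have $T(G_n)\subseteq\Omega$. Deleting a disc does not change the first homology modulo $2$, so $\chi_{G_n}$ defines a linear function on the homology of $\Sigma$. On a subsequence this is a fixed function $\chi$. If $\chi\ne0$, we choose $\gamma_1$ so that $\chi$ is the intersection number with $\gamma_1$. This is possible because every non-zero class contains a non-separating simple closed curve, and every such curve extends to a system of loops as above. Whether or not $\chi=0$, we have $\chi(\beta_j)=0$ for $j\ge2$.

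Put $U_1=\Sigma$. For $j\ge2$, let $U_j$ be a connected open neighbourhood of $\beta_j$ whose closure misses $\gamma_1,\ldots,\gamma_{j-1}$, and also misses $\Omega$ if $T$ is finite.

\medskip
\noindent\emph{Choosing the scales.}
Put $\ell_1=0$. For $j=1,\ldots,g$ in turn, choose a finite set $P_j$ of points of $T\cap U_j$ in the interior of $\Omega$. Let $P_1$ be a single point if $T\ne\emptyset$. For $j\ge2$ and $T$ infinite, let $P_j$ have more than $200(\ell_j+7)$ points. In the other cases let $P_j$ be empty.

Let $\theta_j$ be given by Lemma~\ref{flex} for $U_j$, $\beta_j$, $P_j$ and $\ell_j$, and decrease it if necessary so that $\theta_1\ge\cdots\ge\theta_j$. When $j=1$, also fix a star in the union of the loops which is a neighbourhood of the base point there, has diameter less than $\theta_1$, and misses the closures of $U_2,\ldots,U_g$. Divide the part of $\gamma_j$ outside this star into $m_j\ge2$ arcs of diameter less than $\theta_j$, and put
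\[
\ell_{j+1}=\ell_j+26(m_j+1).
\]

Open a very short gap at each division point. This leaves disjoint \emph{parts}, namely the star and the arcs. Enclose each part, with its adjacent gaps, in the interior of a thin closed disc $D_i$. These discs can be chosen with the following properties.
\begin{enumerate}
\item Each disc misses $\Omega$ and omits a point of every other part.
\item The disc of an arc of $\gamma_j$ has diameter less than $\theta_j$ and misses $U_k$ for all $k>j$.
\item The disc of the star has diameter less than $\theta_1$ and misses $U_k$ for all $k>1$.
\end{enumerate}
None of these choices depends on $n$. We now let $G=G_n$ for a sufficiently large $n$.

\medskip
\noindent\emph{Shortening the loops.}
For each part, let $Q_i$ be the set of vertices of the faces that it meets. These sets are connected, and the numbers of edges between them tend to infinity with $n$. At each gap, extend one of the two adjacent sets along a path following the gap, one vertex at a time, until the two sets are exactly $22$ edges apart. All the sets $Q_i$ are then at least $22$ edges apart, and consecutive ones are joined by a path of $22$ edges near their gap.

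Take the union of the faces with a vertex at most $9$ edges from $Q_i$, and fill its holes in $D_i$. This gives a disc $\Delta_i\subseteq D_i$ bounded by a cycle whose vertices are exactly $10$ edges from $Q_i$. The unions are connected and pairwise disjoint, and by property 1 none lies in a hole of another. So the discs $\Delta_i$ are pairwise disjoint.

Apply Lemma~\ref{shrink} to each $\Delta_i$, and let $G'$ be the resulting clean triangulation. By (ii), the vertices $f$ of consecutive discs are joined by paths of at most $12+2+12=26$ edges. So $\gamma_j$ is homotopic to a closed walk $c_j$ of $G'$ with at most $26(m_j+1)$ edges, lying in the discs $D_i$ along $\gamma_j$.

It follows that $c_1,\ldots,c_{j-1}$ have at most $\ell_j$ edges in total, all disjoint from $U_j$. Every face of $G'$ meeting $U_j$ has diameter at most $\theta_j$. Nothing has changed in $\Omega$, so every point of $P_j$ is within $\theta_j$ of $T(G')$. If $T$ is finite, (iii) gives $T(G')=T(G)$ and $\chi_{G'}=\chi_G$.

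\medskip
\noindent\emph{Correcting the parities.}
We first find a solution of $G'$ which is even on $c_1$. Some solution exists by Lemma~\ref{random}. If $T\ne\emptyset$, apply Lemma~\ref{flex}(c). If $T=\emptyset$ and $\chi=0$, apply Lemma~\ref{flex}(b).

There remains the case $T=\emptyset$ and $\chi\ne0$. All faces of $G$ are now tight and all degrees are even. Since $G$ is not an obstruction, $|E^-|$ is even. The function $\chi$ counts crossings with $E(G)$, so $E(G)$, regarded as a cycle modulo $2$, is homologous to $\gamma_1$. By (\ref{parity}), the class of every solution of $G$ vanishes on $\gamma_1$. By Lemma~\ref{shrink}(i), every solution of $G'$ is even on $c_1$.

For $j=2,\ldots,g$ in turn, apply Lemma~\ref{flex} with $c=c_j$ and with $F$ the set of edges of $c_1,\ldots,c_{j-1}$. Condition (a) holds if $T$ is infinite, and condition (b) holds if $T$ is finite. We obtain a solution of $G'$ which is even on all of $c_1,\ldots,c_g$. These walks form a basis of the homology, so its class is zero. By Lemma~\ref{shrink}(i), $G$ has a solution which is a cut. This is a contradiction.
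\end{proof}

\begin{proof}[Proof of Theorem~\ref{signed}]
In a graph with even degrees every cut has even size. So (\ref{parity}) shows that an obstruction has no triangle-free cut.

Conversely, suppose that no subgraph is an obstruction. Extend the graph to a triangulation by Lemma~\ref{extend}, and make the new edges positive. On the sphere, any outcome of Lemma~\ref{random} is a triangle-free cut. On another surface, if the core contains a new edge, choose the sign of that edge so that the core has an even number of negative edges. Otherwise the core is a subgraph of the given graph. In both cases Proposition~\ref{core} applies.
\end{proof}

\section{List colourings and Monotone NAE-3SAT}

Lists give signs in a natural way. They also leave just enough freedom to avoid an obstruction.

\begin{proof}[Proof of Theorem~\ref{list}]
By Lemma~\ref{extend} we may assume that $G$ is a triangulation, giving arbitrary lists to the new vertices. Order all the colours, and number the two entries of each list $0$ and $1$ in increasing order. A colouring with $0$ and $1$ now selects a colour from each list.

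Make an edge negative if some colour occurs at both of its ends with different numbers, and positive otherwise. If the ends of an edge receive the same colour, that edge is a conflict. So a triangle-free cut gives the colouring that we need. On the sphere, Lemma~\ref{random} provides one. Assume that $\Sigma$ is not the sphere.

If all vertices of the core have the same list, the core has no negative edge, and Proposition~\ref{core} applies.

Otherwise the core has an edge $uv$ and a colour $\alpha$ which is in the list of $u$ but not in that of $v$. Reset the sign of $uv$ so that the core has an even number of negative edges. Proposition~\ref{core} gives a triangle-free cut. Exchanging $0$ and $1$ at all vertices does not change the conflicts, so we may assume that $u$ receives $\alpha$. No triangle containing $uv$ is then monochromatic. Any other monochromatic triangle would consist of three conflicts.
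\end{proof}

\begin{cor}
Let $G$ be a simple graph with at least three vertices, cellularly embedded in $\Sigma$ with edge-width at least $2w(\Sigma)$. Then $G$ can be coloured from any lists of size two so that no face and no triangle is monochromatic.
\end{cor}

\begin{proof}
Each facial walk contains three consecutive distinct vertices $a,b,c$. Going through the faces in turn, add the edge $ac$ across that corner unless $a$ and $c$ are already adjacent. This at most halves the edge-width, and Theorem~\ref{list} applies.
\end{proof}

With equal lists, this gives a positive answer to the question of \cite{KR} on large edge-width.

As in \cite{Jain}, let $G(\phi)$ be the graph on the variables of a formula $\phi$ in which variables sharing a clause are adjacent.

\begin{cor}
Let $\phi$ be a monotone formula with three distinct variables in each clause. Suppose that $G(\phi)$ embeds in $\Sigma$ with edge-width at least $w(\Sigma)$, or that the variable--clause incidence graph does so with edge-width at least $2w(\Sigma)$. Then $\phi$ is NAE-satisfiable.
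\end{cor}

\begin{proof}
Each clause is a triangle of $G(\phi)$, which proves the first case. In the second, replace each clause vertex by a triangle drawn alongside its three edges, and keep one edge from each parallel class. This embeds $G(\phi)$ with edge-width at least $w(\Sigma)$.
\end{proof}

\section{Conclusion}

On every fixed surface, large edge-width is enough to avoid monochromatic triangles with lists of size two. In the signed problem a single parity obstruction remains.

The bound must depend on the surface. There are $3$-uniform hypergraphs of arbitrarily large girth which are not $2$-colourable \cite{EH}, and the incidence graph of such a hypergraph has large edge-width in any surface that contains it. Our proof uses compactness and gives no explicit bound. It would be interesting to know whether edge-width logarithmic in the genus is enough for Theorem~\ref{list}.

\end{document}
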